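# The price of realizable monotonicity in perfect Metropolis-Hastings simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kendall and Møller noticed that a stochastically monotone rule for deleting a point cannot always be implemented consistently for all sub-populations at once. We measure this obstruction by the factor by which the chain must be slowed down. We construct a monotone rule on $n$ individuals for which every consistent choice of death candidates, followed by an arbitrary acceptance step, loses a factor of order at least $n/\log n$. No monotone rule forces a loss of more than $O(n(\log\log n)^{3/2}/\sqrt{\log n})$. In contrast, a factor 2 suffices when marks are generated successively for nested pairs of sandwiching processes. This gives a Coupling from the Past (CFTP) algorithm for every irreducible, stochastically monotone chain on the subsets of a finite set which changes one point at a time, reversible or not. We exhibit a locally stable process on $n$ sites which this algorithm samples in $O(n^2)$ expected transitions, whereas CFTP using independent, order-preserving, single-point maps which preserve the target needs $\Omega(n^3)$.

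Keywords: COUPLING FROM THE PAST; DOMINATED CFTP; FUNNELLING; LOCAL STABILITY; METROPOLIS-HASTINGS; RANDOM UTILITY; REALIZABLE MONOTONICITY; STOCHASTIC MONOTONICITY.

AMS Subject Classification: 60J10, 60G55, 60E15, 65C05

## 1 Introduction

Monotone CFTP [14] represents a Markov chain by random order-preserving maps. A chain with such a representation is called *realizably monotone*. This is stronger than *stochastic monotonicity*, which asks only that any two comparable states can be updated in order. Fill and Machida [8] proved that the two notions agree for all chains on a finite poset exactly when its cover graph has no cycle; see [5] for continuous time. Fill's algorithm [7, 9] can work with the weaker notion, but must then simulate both the chain and its time reversal.

Kendall and Møller [11, §5.4] met this distinction in their perfect Metropolis-Hastings sampler for point processes. In their chain each individual becomes less likely to die as the population grows, while a death of some individual becomes more likely. They give an example with three individuals in which these two properties do not allow a consistent choice of death candidates for all sub-populations. Their own candidates are generated only as the sandwiching processes need them, a device which they adopt mainly for ease of programming.

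We ask how far their construction extends to other chains, if we are willing to slow the chain down. For populations of at most $n$ individuals the worst-case answers are as follows.

- To make the deaths themselves consistent costs a factor of exactly $n/2$ (Proposition 2.1). This is an easy extension of the example in [11].
- To make only the *candidates* consistent, with any proposal distribution and any acceptance step, costs at least $cn/\log n$ and at most $Cn(\log\log n)^{3/2}/\sqrt{\log n}$ (Theorems 3.1 and 4.1). We do not determine the exact power of the logarithm.
- To generate moves successively for nested sandwiching processes costs a factor 2, whatever the number of individuals or of nested pairs. This holds for all stochastically monotone chains with single-point births and deaths (Theorem 5.2), and the underlying coupling lemma fails for every smaller constant.

Thus successive generation of marks is a real gain in power. Throughout, costs count transitions of the chain rather than arithmetic operations.

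The second item has relatives in two other fields. In choice theory, monotone rules which always select someone are called *regular*, and rules generated by a random order are *random utility models*. That these classes differ is classical [4, 6]; we know of no earlier bounds of the present strength on their multiplicative distance. In index coding, Lubetzky and Stav [13] separate linear codes from fractional clique covers by a factor $n^{1-o(1)}$. Blasiak, Kleinberg and Lubetzky [3] relate such separations to the difference between submodular and coverage functions. Our lower bound borrows the use of linear rank from this work. Our upper bound, for which no submodular function is available, adapts a compression argument from [2].

In §2 we introduce death rules. The lower and upper bounds are proved in §3 and §4. In §5 we give the perfect simulation algorithm, together with a dominated version for locally stable point processes. Finally, §6 compares it with monotone CFTP for a particular lattice process.

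## 2 Death rules and consistent choices

Let $S$ be a set of $n\ge2$ individuals. These may be the points of a dominating pattern or the sites of a lattice. Subsets of $S$ are called populations, and we write $x+i$ and $x-i$ for $x\cup\{i\}$ and $x\setminus\{i\}$.

A *death rule* gives the probability $p(i,x)\ge 0$ that $i\in x$ is the individual deleted from $x$, where $\sum_{i\in x}p(i,x)\le1$. It is *monotone* if it has the two properties considered in [11, §5.4]: whenever $x\subseteq y$,

$$p(i,x)\ \ge\ p(i,y)\qquad (i\in x), \tag{2.1}$$

$$\sum_{i\in x}p(i,x)\ \le\ \sum_{i\in y}p(i,y). \tag{2.2}$$

It is *complete* if $\sum_{i\in x}p(i,x)=1$ for all nonempty $x$.

A *choice* is a function $\eta$ with $\eta(x)\in x\cup\{\partial\}$, where $\partial$ means that nobody is chosen. It is *consistent* if

$$\eta(y)=i\ \text{ and }\ i\in x\subseteq y\quad\Longrightarrow\quad\eta(x)=i. \tag{2.3}$$

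Equivalently, the map $x\mapsto x\setminus\{\eta(x)\}$ preserves inclusion. For example, it is consistent to choose the first member of $x$ in a fixed linear order. A rule $p$ is *realizable* if $p(i,x)=\mathbf P[\eta(x)=i]$ for some random consistent choice.

**Proposition 2.1 (Exact realization):** *If $p$ is monotone then $2p/n$ is realizable. For the monotone rule $p(i,x)=1/\max\{\#x,2\}$, the rule $p/s$ is not realizable when $1\le s<n/2$.*

**Proof:** Draw a uniform ordered pair $(a,b)$ of distinct individuals and an independent uniform $V\in(0,1)$. Set $\eta(x)=a$ if $a\in x$ and $V<p(a,x)$. Set $\eta(x)=b$ if $b\in x$ and $1-V<p(b,x)$. Otherwise set $\eta(x)=\partial$. The first two cases are exclusive because $p(a,x)+p(b,x)\le1$. This choice is consistent by Eq. (2.1), and it realizes $2p/n$.

For the second claim, the event $\{\eta(\{i\})=i\}$ contains $\{\eta(\{i,j\})=i\}$, and both must have probability $1/(2s)$. So the $n$ events $\{\eta(\{i\})=i\}$ are almost surely disjoint, and $n/(2s)\le1$. □

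For $n=3$ this is the example of [11]. It is fragile: we can propose the first member of $x$ in a uniform random order, and reject half of the proposals when $x$ is a singleton. Since Metropolis-Hastings algorithms have this freedom, we make the following definition. Let $\kappa(p)$ be the infimum of those $s>0$ for which some random consistent choice satisfies

$$\mathbf P[\eta(x)=i]\ \ge\ p(i,x)/s\qquad\text{for all } i\in x\subseteq S. \tag{2.4}$$

This says exactly that $p/s$ can be obtained by proposing $\eta(x)$ and then accepting or rejecting. Define $\kappa_k(p)$ in the same way, imposing Eq. (2.4) only when $\#x\le k$. The uniform random order used in [11, §5.3] shows that $\kappa_k(p)\le k$.

## 3 A lower bound for all consistent proposals

We now show that in the worst case the uniform order can scarcely be improved.

**Theorem 3.1 (Lower bound):**

*(a) For every $n\ge2$ there is a complete monotone rule on $n$ individuals with*
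$$\kappa(p)\ \ge\ \frac{n}{128\lceil\log_2n\rceil}.$$

*(b) If $0<\varepsilon<1$ and $k$ is an integer with $1\le k\le n^{1-\varepsilon}$, there is a complete monotone rule on $n$ individuals with $\kappa_k(p)\ge\varepsilon k/1400$.*

**Proof:** Let $q$ be a power of 2, choose $m$ with $q^m\ge n$, and identify $S$ with a subset of the field $\mathbb F=\mathbb F_{q^m}$. Attach to $i\in S$ the vector
$$u_i=(1,i,i^2,i^3)\in\mathbb F_q\times\mathbb F^3.$$
This space has dimension $3m+1\le4m$ over $\mathbb F_q$, and all spans and ranks below are taken over $\mathbb F_q$. By the Vandermonde determinant, any set of at most four of the $u_i$ is linearly independent.

*The rule.* Fix a linear order on $S$. Let $B(x)$ consist of those $i\in x$ for which $u_i$ is not spanned by the vectors of the earlier members of $x$. Then $\#B(x)$ is the rank of $x$. Put
$$p(i,x)=\frac{\mathbf 1[i\in B(x)]}{\#B(x)}.$$
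This rule is complete, so Eq. (2.2) holds. If $x\subseteq y$ then $B(y)\cap x\subseteq B(x)$ and $\#B(x)\le\#B(y)$, which gives Eq. (2.1).

*The test populations.* Let $\xi$ be a uniform random $\mathbb F_q$-linear functional, and set $H=\{j\in S:\xi(u_j)=0\}$. If $i\notin H$ then $u_i$ is outside the span of the vectors of $H$. Hence
$$p(i,H+i)\ \ge\ 1/(4m)\qquad(i\notin H). \tag{3.1}$$

The events $\{j\in H\}$ have probability $1/q$ and are four-wise independent. So for a fixed nonempty set $Y$, the count $\#(H\cap Y)$ has mean $\mu=\#Y/q$ and fourth central moment at most $\mu+3\mu^2$. Markov's inequality gives
$$\mathbf P[H\cap Y=\emptyset]\ \le\ \min\{1,\ 4q^2/(\#Y)^2\}, \tag{3.2}$$
the case $\mu<1$ being trivial.

*Consistent choices.* Fix a consistent $\eta$, and put
$$Y_i=\{i\}\cup\{j\ne i:\eta(\{i,j\})\ne i\}.$$
If $i\notin H$ and $\eta(H+i)=i$, then $H\cap Y_i=\emptyset$ by Eq. (2.3). For each pair $i\neq j$ we have $j\in Y_i$ or $i\in Y_j$. Among any $l$ individuals, therefore, one has $\#Y_i\ge(l+1)/2$. In particular the $l$th smallest of the numbers $\#Y_i$ is at least $l/2$. By Eq. (3.2),
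$$\mathbf E\,\#\{i\notin H:\eta(H+i)=i\}\ \le\ \sum_{l\ge1}\min\{1,16q^2/l^2\}\ \le\ 8q. \tag{3.3}$$
The same bound holds for a random consistent choice independent of $H$.

For (a), take $q=2$ and $m=\lceil\log_2n\rceil$. Sum Eq. (2.4) over the pairs $(i,H+i)$ with $i\notin H$, and take expectations. Eqs. (3.1) and (3.3) give $n/(8ms)\le16$, as required.

For (b), take $8n/k\le q<16n/k$ and $m=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Then $q^m\ge n$, and both $\mathbf P[i\in H]$ and $\mathbf P[\#H\ge k]$ are at most $1/8$. Restricting the same sum to the event $\#H<k$ gives $3n/(16ms)\le8q$. Hence $s\ge3\varepsilon k/4096\ge\varepsilon k/1400$. □

## 4 An upper bound using random orders

A power of the logarithm in Theorem 3.1(a) is unavoidable.

**Theorem 4.1 (Upper bound):** *There is an absolute constant $C$ such that every monotone rule on $n\ge3$ individuals satisfies*
$$\kappa(p)\ \le\ C\,\frac{n(\log\log n)^{3/2}}{\sqrt{\log n}}.$$
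*The choice in Eq. (2.4) can be taken to be the first member of $x$ in a random linear order.*

### 4.1 Consequences of monotonicity

Write $A(i,x)=p(i,x+i)$ if $i\notin x$, and $A(i,x)=0$ if $i\in x$.

**Lemma 4.2:** *Let $p$ be monotone.*

*(a) If individuals $j_1,\dots,j_l$ and populations $x_1,\dots,x_l$ satisfy $j_a\in x_b$ whenever $a\ne b$, then $\sum_aA(j_a,x_a)\le1$.*

*(b) If $i\notin Y$ then $A(i,x)\le A(i,Y)+\sum_{j\in Y}A(j,x)$ for every $x$.*

**Proof:** (a) Discard the indices with $j_a\in x_a$, which contribute nothing. The remaining $j_a$ are distinct. They form a set $z$ with $z\subseteq x_a+j_a$ for each remaining $a$, so $A(j_a,x_a)\le p(j_a,z)$. Now sum over $a$.

(b) We may suppose $i\notin x$. Put $y=x+i$ and $z=y\cup Y$. By Eq. (2.2) and then Eq. (2.1),
$$\sum_{j\in y}\bigl(p(j,y)-p(j,z)\bigr)\ \le\ \sum_{j\in Y\setminus x}p(j,z)\ \le\ \sum_{j\in Y}A(j,x).$$
Every term on the left is nonnegative. Keep only the term $j=i$, and use $p(i,z)\le A(i,Y)$. □

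The next lemma adapts the leave-one-out and compression method which Alon, Hanneke, Holzman and Moran [2] use for partial concept classes.

**Lemma 4.3:** *Let $p$ be monotone, let $x_1,\dots,x_N$ be populations, and let $0<\beta\le1$. There is a family of at most $(N+1)^{(2/\beta)(1+\log_2N)}$ subsets of $\{1,\dots,N\}$ such that, for each $j\in S$, some member $G$ satisfies*
$$\{a:A(j,x_a)\ge\beta\}\ \subseteq\ G\ \subseteq\ \{a:j\notin x_a\}. \tag{4.1}$$

**Proof:** For $F\subseteq\{1,\dots,N\}$ define
$$G(F)=\Bigl\{a:\ A(j',x_a)\ge\beta\ \text{ for some } j'\in\bigcap_{b\in F}x_b\Bigr\},$$
where the empty intersection is $S$. This set decreases as $F$ increases. Fix $j$ and put $J=\{a:j\in x_a\}$. The first inclusion in Eq. (4.1) holds for $G(F)$ whenever $F\subseteq J$.

Let $I\subseteq J$ be nonempty, put $l=\lfloor2/\beta\rfloor$, and draw $a_0,\dots,a_l$ independently and uniformly from $I$. Call $c\in\{0,\dots,l\}$ bad if $a_c\in G(\{a_b:b\ne c\})$. Lemma 4.2(a), applied to witnesses $j'$ for the bad indices, shows that at most $1/\beta$ indices are bad. By symmetry, $0$ is bad with probability at most $1/2$. So some $F\subseteq I$ with $\#F\le l$ has $\#(I\cap G(F))\le\#I/2$.

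Start with $I=J$ and repeatedly replace $I$ by $I\cap G(F)$. After at most $1+\log_2N$ rounds nothing is left. The union $F^*$ of the sets used satisfies $G(F^*)\cap J=\emptyset$, which is the second inclusion. It therefore suffices to take all $G(F)$ with $\#F\le(2/\beta)(1+\log_2N)$. □

### 4.2 Proof of Theorem 4.1

We may take $n$ large. Put
$$\Lambda=\log\log n,\qquad\gamma=C_1\Lambda^{3/2}/\sqrt{\log n},$$
where $C_1\ge1$ is chosen below and $n$ is large enough that $\gamma\le1$. Implied constants will not depend on $C_1$.

Suppose that no random order satisfies Eq. (2.4) with $s=4\gamma n$. By the minimax theorem there are weights $w(i,x)\ge0$, for $i\notin x$, such that $\sum w(i,x)A(i,x)>4\gamma n$ and
$$\sum_{i,x}w(i,x)\,\mathbf 1[\,i\text{ precedes every member of }x\,]\ \le\ 1 \tag{4.2}$$
for every linear order. We shall construct an order violating Eq. (4.2).

*Step 1: short lists.* Placing $i$ first shows that $\sum_xw(i,x)\le1$. Extend $w(i,\cdot)$ to a probability measure $w_i$ by giving the missing mass to $x=S$. The set $R_0$ of individuals with $\sum_xw_i(x)A(i,x)\ge3\gamma$ then has at least $\gamma n$ members.

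Put $k_0=\lceil\log n\rceil$ and $N=\lceil\log^5n\rceil$. For each $i\in R_0$ there is a list $x_{i,1},\dots,x_{i,N}$ from the support of $w_i$ such that
$$\frac1N\sum_aA(i,x_{i,a})\ \ge\ 2\gamma, \tag{4.3}$$
$$\frac1N\#\{a:x_{i,a}\cap Z=\emptyset\}\ \le\ w_i\{x:x\cap Z=\emptyset\}+\frac1{k_0}\qquad(\#Z\le k_0). \tag{4.4}$$
Indeed, by Hoeffding's inequality an independent sample fails with probability at most $e^{-2N\gamma^2}+(n+1)^{k_0}e^{-2N/k_0^2}<1$.

*Step 2: a set missed by many populations.* We claim that if $R\subseteq R_0$ and $\#R>1/\gamma$, then there are $i\in R$, a nonempty $R'\subseteq R-i$, and a set $G$ of $fN$ indices such that
$$x_{i,a}\cap R'=\emptyset\ \ (a\in G),\qquad f\ge\frac{c\gamma^2}{\Lambda},\qquad\log\frac{\#R}{\#R'}\le\frac{C_2\Lambda^3f}{\gamma^2}. \tag{4.5}$$
Here $c$ and $C_2$ are positive absolute constants.

Let $t=\lfloor1/\gamma\rfloor$. The death probabilities in any $(t+1)$-subset of $R$ sum to at most 1. By averaging, some $i\in R$ has $\mathbf E A(i,Y)\le1/(t+1)\le\gamma$, where $Y$ is a uniform $t$-subset of $R-i$. Put
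$$h(j)=\frac1N\sum_aA(j,x_{i,a})\in[0,1].$$
Average Lemma 4.2(b) over $Y$ and over the list of $i$. By Eq. (4.3), the mean of $h$ on $R-i$ is at least $\gamma/t\ge\gamma^2$. So $h(j)\ge\gamma^2/2$ for a proportion at least $\gamma^2/2$ of the $j\in R-i$.

Let $\mathcal B$ be the set of powers of 2 in $[\gamma^2/8,1]$, so that $\#\mathcal B=O(\Lambda)$. Every $v\in[0,1]$ satisfies
$$v\le\gamma^2/4+2\sum_{\beta\in\mathcal B}\beta\,\mathbf 1[v\ge\beta].$$
Hence each $j$ with $h(j)\ge\gamma^2/2$ has a $\beta\in\mathcal B$ for which
$$\frac\beta N\,\#\{a:A(j,x_{i,a})\ge\beta\}\ \ge\ \frac{\gamma^2}{8\,\#\mathcal B}.$$
Keep those $j$ having the most frequent value of $\beta$. Apply Lemma 4.3 with this value, and let $R'$ consist of the remaining $j$ having the most frequent set $G$.

By Eq. (4.1), the populations indexed by $G$ miss $R'$, and $f\ge\gamma^2/(8\beta\,\#\mathcal B)$. Since $\log N=O(\Lambda)$,
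$$\log\frac{\#R}{\#R'}\ \le\ \log\frac{4\,\#\mathcal B}{\gamma^2}+O(\Lambda^2/\beta)\ =\ O(\Lambda^2/\beta)\ =\ O(\Lambda^3f/\gamma^2).$$
This proves Eq. (4.5).

*Step 3: the order.* Apply Step 2 to $R_{l-1}$ to obtain $i_l$, $R_l$ and $f_l$, for $l=1,2,\dots$. Stop at the first $k$ with $f_1+\dots+f_k\ge3$. All these partial sums are at most 4. Choosing $C_1^2\ge8C_2$ therefore ensures that $\#R_l\ge\gamma\sqrt n>1/\gamma$ throughout, so the construction can continue until it stops. Also $k\le1+3\Lambda/(c\gamma^2)\le k_0$ for large $n$.

Take an order beginning $i_k,i_{k-1},\dots,i_1$, and put $Z_l=\{i_l,\dots,i_k\}$. The populations selected at stage $l$ miss the nonempty set $R_l$, which contains $i_{l+1},\dots,i_k$. In particular they differ from $S$, so they also miss $i_l$. By Eq. (4.4),
$$w_{i_l}\{x:x\cap Z_l=\emptyset\}\ge f_l-1/k_0.$$
Each such $x$ is counted with $i_l$ in Eq. (4.2). The left side of Eq. (4.2) is thus at least $3-k/k_0\ge2$, a contradiction. □

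## 5 Perfect simulation without realizable monotonicity

The obstruction of §3 arises because one choice must serve all populations. The funnelling property of [11, §3] involves only nested pairs. We now show that this is a much cheaper requirement.

### 5.1 Single-point chains

A *single-point kernel* $P$ on the subsets of $S$ moves from $x$ to $x+i$ with probability $b(i,x)$ for $i\notin x$, moves to $x-i$ with probability $d(i,x)$ for $i\in x$, and otherwise stays at $x$.

By Strassen's theorem [15], $P$ is stochastically monotone exactly when, for each $x\subseteq y$, steps from $x$ and $y$ can be coupled so as to preserve inclusion. In that case $b(i,\cdot)$ is increasing and $d(i,\cdot)$ is decreasing. We assume stochastic monotonicity, and work with the lazy kernel $\bar P=(I+P)/2$.

A *mark* is a triple $\omega=(\pm,i,u)$ with $i\in S$ and $0<u<1$.

- The mark $(+,i,u)$ *acts* on $x$, by adding $i$, if $i\notin x$ and $u<b(i,x)$.
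- The mark $(-,i,u)$ acts on $x$, by deleting $i$, if $i\in x$ and $u<d(i,x)$.

Write $\omega x$ for the result, which is $x$ if $\omega$ does not act. Each map $x\mapsto\omega x$ preserves inclusion. There is also a null mark $\partial$, which never acts.

Let $\nu$ be one half of Lebesgue measure on each of the $2n$ intervals of marks. Let $M(x)$ be the set of marks acting on $x$, so that $\nu(M(x))\le1/2$. For $L\subseteq U$, let $Q_{L,U}$ be the probability measure which equals $\nu$ on $M(L)\cup M(U)$ and gives the remaining mass to $\partial$.

If $\omega$ has law $Q_{L,U}$, then $\omega L\subseteq\omega U$, and these sets have laws $\bar P(L,\cdot)$ and $\bar P(U,\cdot)$. We call the resulting chain of pairs the *pair chain*. It is a discrete-time form of the basic coupling [12].

### 5.2 Coupling construction

**Lemma 5.1 (Insertion):** *Let $P$ be a stochastically monotone single-point kernel, and let $L\subseteq L'\subseteq U'\subseteq U$. There is a coupling of $\omega\sim Q_{L,U}$ and $\omega'\sim Q_{L',U'}$ such that*
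$$\omega L\ \subseteq\ \omega'L'\ \subseteq\ \omega'U'\ \subseteq\ \omega U. \tag{5.1}$$

**Proof:** Let $C=(M(L)\cup M(U))\cap(M(L')\cup M(U'))$. On $C$ both laws equal $\nu$, and we set $\omega=\omega'$, which gives Eq. (5.1). It remains to couple the residual measures $\alpha$ and $\alpha'$, each of mass $1-\nu(C)$.

A residual $\omega$ acts on neither $L'$ nor $U'$, and a residual $\omega'$ acts on neither $L$ nor $U$. Hence $\omega L\subseteq L'$ and $L\subseteq\omega'L'$. So the first inclusion in Eq. (5.1) can fail only if, for some $i\in L'\setminus L$, the mark $\omega$ adds $i$ to $L$ and $\omega'$ deletes $i$ from $L'$. Likewise, the last can fail only if, for some $i\in U\setminus U'$, the mark $\omega$ deletes $i$ from $U$ and $\omega'$ adds $i$ to $U'$. The middle inclusion always holds.

Thus we must avoid a union of rectangles $E_i\times E_i'$, where the $E_i$ are pairwise disjoint and so are the $E_i'$. This is a finite transportation problem in which each source is barred from at most one destination, and different sources are barred from different destinations. By Hall's theorem it is feasible provided that
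$$\nu(C)+\alpha(E_i)+\alpha'(E_i')\ \le\ 1\qquad\text{for each } i. \tag{5.2}$$

Let $i\in L'\setminus L$. A mark acting on both $L$ and $U'$ also acts on $L'$, by monotonicity of $b$ and $d$. Therefore $C\subseteq M(U)\cup(M(L)\cap M(L'))$. Since $\nu(M(U))\le1/2$, Eq. (5.2) follows from
$$\sum_{j\notin L'}b(j,L)+\sum_{j\in L}d(j,L')+b(i,L)+d(i,L')\ \le\ 1. \tag{5.3}$$

To prove this, couple $P$-steps $Y\subseteq Y'$ from $L$ and $L'$. The terms in Eq. (5.3) are the probabilities of the events
$$\{Y=L+j\}\ (j\notin L'),\quad\{Y'=L'-j\}\ (j\in L),\quad\{Y=L+i\},\quad\{Y'=L'-i\}.$$
In an event of either of the first two kinds, inclusion forces both chains to change $j$. The last two events are incompatible with each other. So all the events are disjoint, and Eq. (5.3) holds.

The case $i\in U\setminus U'$ follows by complementing every population. □

### 5.3 Algorithm for perfect simulation

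We use the doubling schedule of [14]. As in [11, §5.4], each pass is generated conditionally on the previous one.

```
Funnel:
    T ← 1
    repeat
        (L, U) ← (∅, S)
        for t = −T, ..., −1
            if a record (L°, U°, ω°) is stored for time t then
                draw ω given ω°, using Lemma 5.1 for L° ⊆ L ⊆ U ⊆ U°
            else
                draw ω from Q(L,U)
            store (L, U, ω) as the record for time t
            (L, U) ← (ωL, ωU)
        if L = U then return L
        T ← 2T
```

Let $T^*$ be the value of $T$ on the last pass.

**Theorem 5.2 (CFTP under stochastic monotonicity):** *Let $P$ be an irreducible, stochastically monotone single-point kernel on the subsets of an $n$-element set, with equilibrium $\pi$. Then* `Funnel` *terminates almost surely and returns a draw from $\pi$. For $T=1,2,4,\dots$,*
$$\mathbf P[T^*>T]\ \le\ n\,\bigl\|\bar P^{\,T}(\emptyset,\cdot)-\bar P^{\,T}(S,\cdot)\bigr\|_{\mathrm{TV}}. \tag{5.4}$$

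**Proof:** Imagine that all passes are performed, and write $(L_T(t),U_T(t))$ for the states in pass $T$. At time $-T$, pass $2T$ lies between $\emptyset$ and $S$. By Lemma 5.1 and induction on time,
$$L_T(t)\subseteq L_{2T}(t)\subseteq U_{2T}(t)\subseteq U_T(t)\qquad(-T\le t\le0). \tag{5.5}$$

Let $\mathcal F_t$ be generated by the marks of all passes at times before $t$. All states at time $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the mark of the first pass to visit $t$ has the law $Q$ belonging to its pair of states. By induction on the pass, Lemma 5.1 gives the same for every later pass. So each pass is a copy of the pair chain.

Consequently $L_T(0)$ and $U_T(0)$ have laws $\bar P^{\,T}(\emptyset,\cdot)$ and $\bar P^{\,T}(S,\cdot)$. Now Eq. (5.4) follows from
$$\mathbf P[L_T(0)\ne U_T(0)]\le\mathbf E\,\#U_T(0)-\mathbf E\,\#L_T(0).$$
Its right side tends to zero, since $\bar P$ is irreducible and aperiodic. By Eq. (5.5), $L_T(0)$ equals the output for all $T\ge T^*$. The law of the output is therefore $\lim_T\bar P^{\,T}(\emptyset,\cdot)=\pi$. □

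In particular, $\mathbf ET^*$ is at most $O(\log n)$ times the mixing time of $\bar P$, as for monotone CFTP [14].

**Remark 5.3 (The factor 2 is optimal for insertion):** The pure-death kernel of a rule satisfying Eq. (2.1) is stochastically monotone. For $x\subseteq y$, let both populations lose $i\in x$ with probability $p(i,y)$, and couple the remaining mass arbitrarily.

Take $n=k^2$ with $k\ge2$, and $p(i,x)=1/\max\{\#x,k\}$. Let $\#L=k-1$ and $U=S$, and slow the kernel by a factor $s\ge1$. Suppose that some coupling of the steps from $L$ and $U$ allows each $y=L+j$, $j\notin L$, to be inserted between them.

If $y$ loses $i\in L$ then so does $L$, and both events have probability $1/(ks)$. So almost surely $y$ loses a member of $L$ whenever $L$ does. If $U$ loses $j$, however, then $y$ loses $j$. Hence $L$ and $U\setminus L$ never suffer deaths together, and
$$s\ \ge\ \frac{k-1}{k}+\frac{n-k+1}{n}\ \ge\ 2-\frac2k.$$
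Thus no slow-down smaller than 2 works for all $n$, whatever pair coupling is used.

### 5.4 Locally stable point processes

The insertion lemma also applies in the continuum. Let $f$ be a density with respect to a Poisson process of finite nonzero diffuse intensity measure $\lambda$ on a window $W$. Assume local stability as in [11, §2], so that the Papangelou conditional intensity satisfies $\ell^*\le K$. Put $\theta=K\lambda(W)$, fix an integer $m>\max\{\theta,1\}$, and let $p(i,x)=1/\max\{\#x,m\}$.

The following target chain $X$ is a variant of the sampler in [10]. With probability $1/2$ apply the death rule $p/2$. Otherwise draw $\xi$ from $\lambda/\lambda(W)$ and a uniform $V\in(0,1)$, and add $\xi$ if
$$V\ <\ a(x,\xi)=\frac{\lambda(W)\,\ell^*(x;\xi)}{2\max\{\#x+1,m\}}.$$
The ratio of birth density to reverse death probability is $\ell^*$, so $X$ is in detailed balance with $f$.

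Define $D$ in the same way, with $a$ replaced by its upper bound $\theta/(2m)$. Then $D$ is reversible. In equilibrium its points are independent given their number, and the probabilities of $k$ and $k-1$ points are in the ratio $\theta/\min\{k,m\}$.

**Corollary 5.4:** *For every locally stable $f$, the chain $X$ admits dominated CFTP with dominating chain $D$, without subdivision of $W$ into cells. Conditioned on having at most $m$ points, the equilibrium of $D$ is the correspondingly conditioned Poisson process of intensity $K\lambda$.*

**Proof:** The second statement follows from the ratios just given. For the first, take $D$ stationary. It can be simulated backwards by reversibility, with its marks drawn conditionally on its path as in [11, Remark 3.3]. Start pass $T$ from $(\emptyset,D(-T))$.

At a birth step, add $\xi$ to $L_T$ if $V$ is below the minimum of $a(x,\xi)$ over $L_T\subseteq x\subseteq U_T$. Add it to $U_T$ if $V$ is below the maximum. At a death step, apply Lemma 5.1 to the pure-death kernel of $p$ on the finite set $D(t)$. The outer pair is the previous pass if that pass has started, and $(\emptyset,D(t))$ otherwise. Both kinds of step preserve Eq. (5.5), and equal states remain equal.

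A copy $X_T$ of the target chain, started from $\emptyset$ at time $-T$, can be kept between $L_T$ and $U_T$. It uses the same $(\xi,V)$ at births, and Lemma 5.1 with $L'=U'=X_T$ at deaths. It has the correct law by the filtration argument in Theorem 5.2.

Almost surely $D$ is empty at some negative time, so some pass coalesces. Its output equals $X_T(0)$ for all larger $T$. Domination by $D$ makes $\emptyset$ a positive recurrent atom of $X$, and this atom is accessible and aperiodic. Hence the law of $X_T(0)$ converges to the target. □

By the argument of Proposition 2.1, no fixed slow-down makes this death rule realizable on dominating patterns of all sizes.

## 6 Discussion and application to a lattice process

The lower bounds so far concern a given rule. One might hope to avoid the loss in monotone CFTP by choosing a different chain with the same equilibrium. We finish with a target for which no choice of single-point chain avoids it.

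On the subsets of $n$ sites, let
$$\pi(x)\ \propto\ n^{-2\min\{\#x,\,2\}}. \tag{6.1}$$
The conditional intensity is $n^{-2}$ when $\#x\le1$, and 1 otherwise. So $\pi$ is attractive and locally stable with $K=1$.

**Theorem 6.1:** *Let $\pi$ be given by Eq. (6.1), with $n\ge3$.*

*(a) There is a reversible, stochastically monotone single-point kernel with equilibrium $\pi$ for which* `Funnel` *has $\mathbf ET^*=O(n^2)$.*

*(b) Let $\phi_1,\dots,\phi_T$ be independent random order-preserving maps, not necessarily identically distributed. Suppose that each changes at most one point of any population, and that the transition kernel of each preserves $\pi$. Then*
$$\mathbf P[\phi_T\circ\dots\circ\phi_1\text{ is constant}]\ \le\ Tn^{-3}+4n^42^{-n}.$$

**Proof:** (a) Take
$$b(i,x)=\begin{cases}1/(8n^2),&\#x\le1,\\1/(4n),&\#x\ge2,\end{cases}\qquad d(i,x)=\begin{cases}1/8,&\#x\le2,\\1/(4n),&\#x\ge3.\end{cases}$$
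This kernel is irreducible and in detailed balance with $\pi$. Also $b$ increases, $d$ decreases, and every state moves with probability at most $1/2$. Drawing a mark from $2\nu$ on $M(L)\cup M(U)$ therefore shows stochastic monotonicity.

Run the pair chain from any pair $L\subseteq U$, with $n$ large. The size $\#L$ is a birth-death chain. At sizes $k=0,1,2$ its equilibrium weights $m_k$ are $1$, $1/n$ and $\binom n2n^{-4}$. Its upward probabilities $v_k$ at these sizes are of orders $1/n$, $1/n$ and $1$. The expected time to reach size at least 3 is thus at most
$$\sum_{k=0}^2\frac{m_0+\dots+m_k}{m_kv_k}=O(n^2).$$

Put $h=\lfloor n/4\rfloor$. Between sizes 3 and $h$, an upward step is at least three times as likely as a downward one. So from $3\le k<h$ the size hits 2 before $h$ with probability at most $3^{2-k}$. From any size at least 3, it therefore stays at least 3 for $n^2$ steps with probability at least $2/3-n^23^{3-h}$.

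While $\#L\ge3$, no disagreement between $L$ and $U$ is created, and each existing one is removed with probability $1/(4n)$ per step. The probability that the size stays at least 3 for $n^2$ steps and a disagreement survives is at most $ne^{-n/4}$. Hence, from any pair, coalescence occurs within $O(n^2)$ steps with probability at least $1/2$. Each pass is a copy of the pair chain, so (a) follows.

(b) Consider one map $\phi$, with birth and death probabilities $b$ and $d$. Let $b_0,b_1,d_1,d_2$ be the averages, over $i\ne j$, of
$$b(i,\emptyset),\qquad b(i,\{j\}),\qquad d(i,\{i\}),\qquad d(i,\{i,j\}).$$
In equilibrium the flows between consecutive sizes balance, even without reversibility. Thus $b_0=n^{-2}d_1$ and $b_1=n^{-2}d_2$.

Order preservation gives $b_0\le b_1$, and hence $d_1\le d_2$. It also gives
$$\{\phi(\{i,j\})=\{j\}\}\subseteq\{\phi(\{i\})=\emptyset\}.$$
These events must therefore agree almost surely for every $i\neq j$. As in Proposition 2.1, the events $\{\phi(\{i\})=\emptyset\}$ are almost surely disjoint, so $d_2=d_1\le1/n$. The equilibrium flow from size 1 to size 2 is then
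$$\pi(\emptyset)\,n^{-4}\,n(n-1)\,d_2\ \le\ \pi(\emptyset)\,n^{-3}.$$

The law of the trajectory from $\emptyset$ is at all times bounded by $\pi/\pi(\emptyset)$. So this trajectory reaches size 2 within $T$ steps with probability at most $Tn^{-3}$. If the composition is constant, the trajectory ends at the image of an independent draw from $\pi$. That image has law $\pi$, and $\pi(\#x\le1)\le4n^42^{-n}$. □

**Remark 6.2:** The order $n$ of this separation is the largest possible. For any kernel in Theorem 5.2, the measure $\nu$ has total mass $n$. Independent marks drawn from $\nu/n$ give order-preserving single-point maps whose kernel preserves the equilibrium. They drive the pair chain slowed by a factor of exactly $n$.

Theorem 6.1(b) does not cover block updates, or sandwiching processes for maps which fail to preserve order. Fill's algorithm also applies to the reversible chain in part (a); the additional scope of Theorem 5.2 lies in chains whose time reversal is unavailable.

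The main question left open is the power of $\log n$ in the worst-case value of $\kappa(p)$. Theorems 3.1 and 4.1 place it between $1/2$ and $1$.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7:567–583, 1986. (A standard source for algebraic limited-independence constructions of the kind used in §3.)

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. arXiv:2107.08444, 2021.

[3] A. Blasiak, R. Kleinberg, and E. Lubetzky. Index coding via linear programming. arXiv:1004.1379, 2010.

[4] H.D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, pages 97–132. Stanford University Press, 1960.

[5] P. Dai Pra, P.-Y. Louis, and I.G. Minelli. Realizable monotonicity for continuous-time Markov processes. *Stoch. Proc. Appl.*, 120:959–982, 2010.

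[6] J.-C. Falmagne. A representation theorem for finite random scale systems. *J. Math. Psych.*, 18:52–72, 1978.

[7] J.A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Prob.*, 8:131–162, 1998.

[8] J.A. Fill and M. Machida. Stochastic monotonicity and realizable monotonicity. *Ann. Prob.*, 29:938–978, 2001.

[9] J.A. Fill, M. Machida, D.J. Murdoch, and J.S. Rosenthal. Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures and Algorithms*, 17:290–316, 2000.

[10] C.J. Geyer and J. Møller. Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.*, 21:359–373, 1994.

[11] W.S. Kendall and J. Møller. Perfect Metropolis-Hastings simulation of locally stable point processes. Preprint, January 2000. Published as: Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. Appl. Prob.*, 32:844–865, 2000. Section numbers refer to the preprint.

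[12] T.M. Liggett. *Interacting Particle Systems*. Springer, New York, 1985.

[13] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Trans. Inform. Theory*, 55:3544–3551, 2009.

[14] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[15] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36:423–439, 1965.
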